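\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\bM}{\mathbf M}\newcommand{\hM}{\widehat{\mathbf M}}
\newcommand{\bU}{\mathbf U}\newcommand{\hU}{\widehat{\mathbf U}}
\newcommand{\bT}{\mathbf T}\newcommand{\hT}{\widehat{\mathbf T}}
\newcommand{\bv}{\mathbf v}\newcommand{\hv}{\widehat{\mathbf v}}
\newcommand{\bu}{\mathbf u}\newcommand{\hu}{\widehat{\mathbf u}}
\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bI}{\mathbf I}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
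\newcommand{\bR}{\mathbf R}\newcommand{\bX}{\mathbf X}
\newcommand{\br}{\mathbf r}\newcommand{\bx}{\mathbf x}
\newcommand{\cE}{\mathcal E}\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\cJ}{\mathcal J}\newcommand{\hJ}{\widehat{\mathcal J}}
\newcommand{\cK}{\mathcal K}\newcommand{\cR}{\mathcal R}

\title{Envelopes and sparse principal components: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Iterative Envelope Component Estimation (NIECE), due to Zhang, Deng and Mai, estimates an envelope by computing sparse principal components and keeping those with the highest scores. Their main theorem bounds the squared subspace error by a constant times $\epsilon\tau^2$, where $\epsilon$ is the entrywise error of the input matrices and $\tau$ is the $\ell_1$ radius. Its proof is long because the components come from repeated deflation and are not orthonormal. We give a short, self-contained proof. The error in each deflated matrix is split into sampling noise and an inherited part, and the optimality of the current component then gives one scalar recursion. No hypothesis is added, and all constants are explicit. The low-dimensional NIECE bound is also recovered, after a necessary correction to its printed condition.
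\end{abstract}

\section{Introduction}

Envelope methods use the covariance structure of a multivariate problem to discard directions that carry noise and no information about the target parameter. They began with \citet{CLC10} in the multivariate linear model, and \citet{CZ15} extended them to general parameter estimation. \citet{ZDM22}, henceforth ZDM, proposed to estimate an envelope by ranking principal components, which avoids optimization over a Grassmannian. Their procedure, NIECE, has since been developed into a shrinkage method by \citet{JK25}.

In this paper we reprove the main result of ZDM, the general high-dimensional error bound in their Theorem~4. Two questions have to be answered: (i) how accurate the sparse components are after repeated deflation, which is their Theorem~3 and contains nearly all of the difficulty; and (ii) when the ranking selects the right components. Our proof (a) settles (i) in about a page, with no expansion of the deflation product and no eigenvector perturbation theorem; (b) settles (ii) by one lemma that also covers low dimensions; and (c) gives explicit constants. The applications in ZDM to linear, logistic and Cox regression combine the general theory with concentration inequalities, and we do not revisit them. All numbering and comparisons refer to the arXiv version of July 2022.

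Section~\ref{sub:def} recalls the definition of an envelope. Section~\ref{sub:lit} reviews earlier arguments, and Section~\ref{sub:idea} explains where ours saves work. Section~\ref{sub:not} fixes notation.

\subsection{Envelopes: definition and assumptions}\label{sub:def}

Let $\bM>0$ and $\bU\ge0$ be symmetric $p\times p$ matrices, and write $\bP_{\cR}$ for the orthogonal projection onto a subspace $\cR\subseteq\R^p$.

\begin{definition}[\citealp{CLC10}]
A subspace $\cR$ reduces $\bM$ if $\bP_{\cR}\bM=\bM\bP_{\cR}$. The envelope $\cE=\cE_{\bM}(\bU)$ is the smallest subspace that reduces $\bM$ and contains $\spn(\bU)$.
\end{definition}

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\bM$, with orthonormal eigenvectors $\bv_1,\dots,\bv_p$, and put $\lambda_{p+1}=0$. We keep the standing assumptions of ZDM: the dimension $u=\dim\cE\ge1$ is known, and for a fixed number $d$ of components,
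\begin{equation}\label{standing}
\cE\subseteq\spn(\bv_1,\dots,\bv_d),\qquad
\Delta=\min_{1\le k\le d}(\lambda_k-\lambda_{k+1})>0.
\end{equation}

\subsection{A brief review of earlier arguments}\label{sub:lit}

Sparse NIECE takes its components from the penalized matrix decomposition \citep[PMD;][]{WTH09}. Each step solves the $\ell_1$-constrained variance maximization of \citet{JTU03} and then applies projection deflation \citep{M08}. The first component was analyzed by \citet{VL12}. They combined the curvature of the population objective with the fact that the estimator does at least as well as the true eigenvector on the sample objective. We use their device at every step.

For later components, \citet{CL15} controlled the accumulation of errors by induction under an entrywise noise bound. Their estimator is a different, convex one, with orthogonality built into its feasible set. \citet{LKBK24} studied Hotelling's deflation of a known matrix with inexact eigenvectors. They tracked the Frobenius distance between the actual and ideal deflated matrices, and closed the recursion with the Davis--Kahan theorem under a smallness condition. Our treatment of the inherited error is in the same spirit. In the present problem, however, the full Frobenius distance need not be small, because the noise is controlled only entrywise.

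The only earlier proof we know of the theorem considered here is that of ZDM. It uses five technical lemmas, expands the product of the deflation factors, and splits the resulting error into six terms. Its induction carries three quantities: the angle, the length and the Euclidean error of each component.

\subsection{Deflation and inherited error}\label{sub:idea}

ZDM estimate the deflated objective separately at the $k$-th sparse component $\hv_k$ and at $\bv_k$. The earlier components have errors of order $\sqrt{\epsilon\tau^2}$, while the objective is needed to order $\epsilon\tau^2$. A second small factor must therefore be found in each term of the expansion.

Only the difference between the two objective values matters. In that difference, the whole inherited error is paired with $\hv_k\hv_k\T-\bv_k\bv_k\T$, so it is automatically multiplied by the error we are trying to bound. A crude first-order estimate of it is then enough. The sampling noise is handled separately, by noting that each deflation adds at most $\tau$ to an $\ell_1$ norm. Neither estimate requires the components to be nearly orthonormal.

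\subsection{Notation and organization}\label{sub:not}

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\max}$ for the Frobenius, operator and entrywise maximum norms, and $\langle\bA,\bB\rangle=\mathrm{trace}(\bA\T\bB)$. We use the Cauchy--Schwarz inequality and the elementary bounds
\begin{equation}\label{elem}
|\bx\T\bA\bx|\le\|\bA\|_{\max}\|\bx\|_1^2,\qquad
\|\bA\bB\bC\|_F\le\|\bA\|_{op}\|\bB\|_F\|\bC\|_{op}.
\end{equation}
For an estimate $\hv_k$ with $\|\hv_k\|_2\le1$, put
\[
s_k=\sin\Theta(\bv_k,\hv_k),\qquad t_k=\sqrt{1-(\bv_k\T\hv_k)^2},
\]
where the sine is the distance from $\bv_k$ to $\spn(\hv_k)$. Then $s_k\le t_k$, with equality for unit vectors. The number $t_k$ accounts for both the angle and any loss of length.

Section~\ref{sec:niece} describes NIECE and treats its ranking step. Section~\ref{sec:hd} states the high-dimensional results, and Section~\ref{sec:rem} discusses their hypotheses and constants. Complete proofs follow in the Supplementary Materials, with the central argument in Section~\ref{pf:pmd}. No result of ZDM is assumed.

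\section{Envelope estimation from principal components}\label{sec:niece}

\subsection{Envelope scores in the population}

The envelope scores are $\phi_k=\bv_k\T\bU\bv_k$. Let $\cJ=\{k\le d:\phi_k>0\}$. The following description of the envelope is known from \citet{CLC10} and ZDM.

\begin{lemma}\label{lem:pop}
Under \eqref{standing}, $\cE=\spn(\bv_j:j\in\cJ)$, and $\bU\bv_l=0$ for every $l\le d$ outside $\cJ$.
\end{lemma}

Thus $\cJ$ has $u$ elements. We denote the score gap by $\Delta_{\bU}=\min_{j\in\cJ}\phi_j$ and put $\nu=\|\bU\|_{op}$, so that $0<\Delta_{\bU}\le\nu$.

\subsection{Theory for the ranking step}

Given symmetric estimates $\hM$ and $\hU$, NIECE proceeds as follows.
\begin{enumerate}
\item Compute components $\hv_1,\dots,\hv_d$ from $\hM$.
\item Let $\hJ$ index the $u$ largest scores $\widehat\phi_k=\hv_k\T\hU\hv_k$, with ties broken arbitrarily.
\item Return $\hE=\spn(\hv_j:j\in\hJ)$.
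\end{enumerate}
The next lemma applies however Step~1 is carried out.

\begin{lemma}\label{lem:rank}
Suppose $\|\hv_k\|_2\le1$ and $|\hv_k\T(\hU-\bU)\hv_k|\le\delta$ for all $k\le d$. Put $s=\max_k s_k$ and $t=\max_k t_k$. We always have $\|\bP_{\hE}-\bP_{\cE}\|_F^2\le2u$. If
\begin{equation}\label{sep}
\Delta_{\bU}>2\nu(s+t^2)+2\delta,
\end{equation}
then $\hJ=\cJ$ and $\|\bP_{\hE}-\bP_{\cE}\|_F^2\le2\sum_{j\in\cJ}s_j^2$.
\end{lemma}

A first consequence is the low-dimensional bound, which is not needed for the main theorem.

\begin{theorem}\label{thm:low}
Let $\hv_1,\dots,\hv_d$ be the leading unit eigenvectors of $\hM$. If $\|\hM-\bM\|_{op}\le\epsilon$ and $\|\hU-\bU\|_{op}\le\epsilon$, where $0<\epsilon\le\frac{\Delta_{\bU}}2\left(1+\frac{10\nu}{\Delta}\right)^{-1}$, then $\|\bP_{\hE}-\bP_{\cE}\|_F\le2\sqrt{2u}\,\epsilon/\Delta$.
\end{theorem}

This is Theorem~1 of ZDM with the maximum in its condition on $\epsilon$ replaced by a minimum. Section~\ref{sec:rem} shows that the correction is needed.

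\section{Sparse NIECE in high dimensions}\label{sec:hd}

\subsection{Penalized matrix decomposition}

Let $\hM=\bX_n\T\bX_n$ for a scaled data matrix $\bX_n\in\R^{n\times p}$, and put
\[
\cK=\{\bx\in\R^p:\|\bx\|_2\le1,\ \|\bx\|_1\le\tau\},\qquad
\tau_0=\max_{1\le k\le d}\|\bv_k\|_1.
\]
Starting from $\bX^1=\bX_n$, PMD computes, for $k=1,\dots,d$,
\begin{equation}\label{pmd}
(\hu_k,\hv_k)\in\argmax_{\|\bu\|_2\le1,\ \bv\in\cK}\bu\T\bX^k\bv,\qquad
\bX^{k+1}=\bX^k-(\hu_k\T\bX^k\hv_k)\,\hu_k\hv_k\T.
\end{equation}
Any maximizer may be chosen. Sparse NIECE uses these $\hv_k$ in Step~1. As \citet{WTH09} and ZDM observed, the left vectors can be eliminated.

\begin{lemma}\label{lem:pmd}
Let $\hT_j=\bI_p-\hv_j\hv_j\T$ and $\hA_k=\hT_1\cdots\hT_{k-1}$, with $\hA_1=\bI_p$. Then $\hv_k$ maximizes $\bx\T\hM_k\bx$ over $\cK$, where $\hM_k=\hA_k\T\hM\hA_k$.
\end{lemma}

\subsection{The general error bounds}

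We first bound the error of the components. The following statement contains Theorem~3 of ZDM.

\begin{theorem}\label{thm:pmd}
If $\tau\ge\tau_0$ and $\|\hM-\bM\|_{\max}\le\epsilon$, then
\[
\sum_{k=1}^d\sin^2\Theta(\bv_k,\hv_k)\le\sum_{k=1}^dt_k^2\le c_1\epsilon\tau^2,
\qquad c_1=\frac5\Delta\left(1+\frac{4\lambda_1}{\Delta}\right)^{2(d-1)}.
\]
\end{theorem}

The gap condition in Theorem~4 of ZDM involves an unspecified constant $c_0$ from their component bound. Enlarging $c_0$ would strengthen that hypothesis, so we prove the main theorem for every admissible value.

\begin{theorem}\label{thm:main}
Suppose $\tau\ge\tau_0$, $\|\hM-\bM\|_{\max}\le\epsilon$ and $\|\hU-\bU\|_{\max}\le\epsilon$. Let $c_0>0$ be any constant, for example $c_1$, such that $\sin^2\Theta(\bv_k,\hv_k)\le c_0\epsilon\tau^2$ for all $k\le d$. If
\begin{equation}\label{gap}
\Delta_{\bU}>\sqrt{8c_0\nu^2\tau^2\epsilon}+(2c_0\nu+1)\tau^2\epsilon,
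\end{equation}
then
\[
\|\bP_{\hE}-\bP_{\cE}\|_F^2\le C\epsilon\tau^2,\qquad
C=\max\left\{2c_1,\ \frac{18u\,(c_1+1/\nu)^2}{c_0}\right\}.
\]
If in addition $c_0\ge c_1+1/(2\nu)$, then $\hJ=\cJ$ and one may take $C=2c_1$.
\end{theorem}

The constants do not involve $n$, $p$, $\epsilon$, $\tau$ or $\Delta_{\bU}$. In particular, the score gap may shrink with the sample size, as it does in the applications of ZDM. The quantities $d$, $\lambda_1$ and $\Delta$ in $c_1$ also enter the unnamed constants of their proof.

\section{Remarks on the hypotheses and constants}\label{sec:rem}

First, like the results of ZDM, ours are stated for global maximizers in \eqref{pmd}. Given the deflation in Lemma~\ref{lem:pmd}, the proof needs only that $\hv_k\in\cK$ and $\hv_k\T\hM_k\hv_k\ge\bv_k\T\hM_k\bv_k$. We do not claim that the dependence of $c_1$ on $d$ is optimal.

Second, for a fixed $c_0$ the constant $C$ must depend on $\nu$. Take $d=2$, $u=1$ and
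\[
\hM=\bM=\dg(3,2,1),\qquad\bU=\dg(\nu,0,0),\qquad\hU=\dg(\nu/3,\,2\nu/3,\,0).
\]
Here $\Delta=\tau_0=1$, $\Delta_{\bU}=\nu$, and $\epsilon=2\nu/3$ in both the operator and maximum norms. The components are exact but the wrong one is selected, so $\|\bP_{\hE}-\bP_{\cE}\|_F^2=2$. With $\tau^2=9/8$, the right side of \eqref{gap} is $3\nu/4+O(\nu^{3/2})$ as $\nu\to0$. Hence \eqref{gap} holds for small $\nu$, which forces $C\ge8/(3\nu)$.

Finally, Theorem~1 of ZDM as printed allows every $\epsilon\le\Delta/4$. The same example with $\nu=3/8$ has $\epsilon=\Delta/4$ and error $\sqrt2$, whereas the asserted bound is $\sqrt2/2$. Theorem~\ref{thm:low} keeps their other threshold, which is always the smaller one because $\Delta_{\bU}\le\nu$.

\bigskip
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary Materials}\end{center}

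\section{Proofs for Lemmas \ref{lem:pop}--\ref{lem:pmd}}

\subsection{Proof for Lemma \ref{lem:pop}}

Since $\bU\ge0$, we have $\phi_k=0$ exactly when $\bU\bv_k=0$. By \eqref{standing}, it follows that the reducing subspace $\spn(\bv_j:j\in\cJ)$ contains $\spn(\bU)$, and hence contains $\cE$. Conversely, let $j\in\cJ$. The eigenvalue $\lambda_j$ is simple and $\bP_{\cE}$ commutes with $\bM$, so $\bP_{\cE}\bv_j$ is $0$ or $\bv_j$. The first case would give $\bU\bv_j=0$. Thus $\bv_j\in\cE$. \qed

\subsection{Proof for Lemma \ref{lem:rank}}

By Lemma~\ref{lem:pop} and $\dim\hE\le u$,
\[
\|\bP_{\hE}-\bP_{\cE}\|_F^2=\dim\hE+u-2\sum_{j\in\cJ}\|\bP_{\hE}\bv_j\|_2^2
\le2\sum_{j\in\cJ}\mathrm{dist}^2(\bv_j,\hE).
\]
Each distance is at most $1$, and is at most $s_j$ when $j\in\hJ$. It remains to show that \eqref{sep} gives $\hJ=\cJ$.

Write $\hv_k=a_k\bv_k+\br_k$ with $\br_k\perp\bv_k$. Then $a_k^2=1-t_k^2$ and $\|\br_k\|_2=\|\hv_k\|_2\,s_k\le s\le t$. For $j\in\cJ$ and $l\notin\cJ$, the facts $\bU\ge0$, $\Delta_{\bU}\le\phi_j\le\nu$ and $\bU\bv_l=0$ give
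\begin{align*}
\widehat\phi_j&\ge a_j^2\phi_j+2a_j\bv_j\T\bU\br_j-\delta\ge\Delta_{\bU}-\nu t^2-2\nu s-\delta,\\
\widehat\phi_l&\le\br_l\T\bU\br_l+\delta\le\nu t^2+\delta.
\end{align*}
Under \eqref{sep}, therefore, $\widehat\phi_j>\widehat\phi_l$. \qed

\subsection{Proof for Lemma \ref{lem:pmd}}

For fixed $\bv$, the maximum over $\bu$ in \eqref{pmd} is $\|\bX^k\bv\|_2$, so $\hv_k$ maximizes $\|\bX^k\bv\|_2^2$ over $\cK$. Equality in Cauchy--Schwarz gives $(\hu_k\T\bX^k\hv_k)\hu_k=\bX^k\hv_k$, also when $\bX^k\hv_k=0$. Hence $\bX^{k+1}=\bX^k\hT_k$, and so $\bX^k=\bX_n\hA_k$. \qed

\section{Proof for Theorem \ref{thm:low}}

We use the residual argument of \citet{YWS15}. Let $\widehat\lambda_k$ be the $k$-th largest eigenvalue of $\hM$. Weyl's inequality states that $|\widehat\lambda_k-\lambda_k|\le\|\hM-\bM\|_{op}$. For $k\le d$, every other eigenvalue of $\bM$ is at least $\Delta$ away from $\lambda_k$, so
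\[
\Delta s_k\le\|(\bM-\lambda_k\bI_p)\hv_k\|_2
=\|(\bM-\hM)\hv_k+(\widehat\lambda_k-\lambda_k)\hv_k\|_2\le2\epsilon.
\]
Thus $t^2\le t=s\le2\epsilon/\Delta$. With $\delta=\epsilon$, the right side of \eqref{sep} is at most $2\epsilon(1+4\nu/\Delta)<\Delta_{\bU}$. Lemma~\ref{lem:rank} gives $\|\bP_{\hE}-\bP_{\cE}\|_F^2\le2u(2\epsilon/\Delta)^2$. \qed

\section{Proofs for Theorems \ref{thm:pmd} and \ref{thm:main}}

Throughout this section, $\delta=\epsilon\tau^2$.

\subsection{Proof for Theorem \ref{thm:pmd}}\label{pf:pmd}

The population versions of the matrices in Lemma~\ref{lem:pmd} are
\[
\bT_j=\bI_p-\bv_j\bv_j\T,\qquad\bA_k=\bT_1\cdots\bT_{k-1},\qquad
\bM_k=\bA_k\T\bM\bA_k=\sum_{i\ge k}\lambda_i\bv_i\bv_i\T.
\]
All $\bT_j$ and $\hT_j$ have operator norm at most $1$. Put $S_k=t_1+\dots+t_k$, with $S_0=0$, and $\bD_k=\hv_k\hv_k\T-\bv_k\bv_k\T=\bT_k-\hT_k$. Then
\begin{equation}\label{D}
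\|\bD_k\|_F^2=\|\hv_k\|_2^4+1-2(\bv_k\T\hv_k)^2\le2t_k^2.
\end{equation}
We split the error of the deflated matrix as
\[
\hM_k-\bM_k=\underbrace{\hA_k\T(\hM-\bM)\hA_k}_{\bN_k}
+\underbrace{\hA_k\T\bM\hA_k-\bA_k\T\bM\bA_k}_{\bR_k}.
\]

First, we bound the noise $\bN_k$. If $\|\bx\|_2\le1$, then $\hT_j\bx=\bx-(\hv_j\T\bx)\hv_j$ satisfies $\|\hT_j\bx\|_2\le1$ and $\|\hT_j\bx\|_1\le\|\bx\|_1+\tau$. Applying this $k-1$ times gives $\|\hA_k\bx\|_1\le k\tau$ for $\bx\in\cK$. By \eqref{elem},
\begin{equation}\label{N}
|\bx\T\bN_k\bx|\le k^2\delta\qquad\text{for all }\bx\in\cK.
\end{equation}

Second, we bound the inherited error $\bR_k$. Turn $\hA_k\T\bM\hA_k$ into $\bA_k\T\bM\bA_k$ by replacing one factor $\hT_j$ by $\bT_j$ at a time. By \eqref{elem}, a replacement changes the product by at most $\lambda_1\|\bD_j\|_F$ in Frobenius norm. Each $j<k$ occurs twice, so \eqref{D} gives
\begin{equation}\label{Rk}
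\|\bR_k\|_F\le2\sqrt2\,\lambda_1S_{k-1}.
\end{equation}

Third, we compare $\hv_k$ with $\bv_k$. Since $\bM_k\le\lambda_{k+1}\bI_p+(\lambda_k-\lambda_{k+1})\bv_k\bv_k\T$, $\lambda_{k+1}\ge0$ and $\|\hv_k\|_2\le1$,
\[
\langle\bM_k,\bD_k\rangle=\hv_k\T\bM_k\hv_k-\lambda_k\le-(\lambda_k-\lambda_{k+1})t_k^2\le-\Delta t_k^2.
\]
On the other hand, $\bv_k\in\cK$ because $\tau\ge\tau_0$, so Lemma~\ref{lem:pmd} gives $\langle\hM_k,\bD_k\rangle\ge0$. Subtracting, and using \eqref{D}--\eqref{Rk},
\begin{equation}\label{key}
\Delta t_k^2\le\langle\bN_k,\bD_k\rangle+\langle\bR_k,\bD_k\rangle
\le2k^2\delta+4\lambda_1S_{k-1}\,t_k.
\end{equation}

Finally, we solve the recursion. For $a,b\ge0$, the inequality $x^2\le a+bx$ implies $x\le\sqrt a+b$. With $\rho=1+4\lambda_1/\Delta\ge5$, inequality \eqref{key} therefore gives
\[
S_k\le\rho S_{k-1}+k\sqrt{2\delta/\Delta},\qquad k=1,\dots,d.
\]
Since $\sum_{k\ge1}k\rho^{1-k}\le25/16$, we obtain $S_d\le\frac{25}{16}\rho^{d-1}\sqrt{2\delta/\Delta}$. Hence
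\[
\sum_{k=1}^ds_k^2\le\sum_{k=1}^dt_k^2\le S_d^2\le5\rho^{2(d-1)}\delta/\Delta=c_1\delta,
\]
as claimed. \qed

\subsection{Proof for Theorem \ref{thm:main}}

By \eqref{elem}, $|\hv_k\T(\hU-\bU)\hv_k|\le\delta$. We have $s^2\le c_0\delta$ by the choice of $c_0$, and $t^2\le c_1\delta$ by Theorem~\ref{thm:pmd}. So the right side of \eqref{sep} is at most
\[
B=2\nu\sqrt{c_0\delta}+2(c_1\nu+1)\delta.
\]
Whenever $\Delta_{\bU}>B$, Lemma~\ref{lem:rank} and Theorem~\ref{thm:pmd} give $\hJ=\cJ$ and $\|\bP_{\hE}-\bP_{\cE}\|_F^2\le2c_1\delta$. If $c_0\ge c_1+1/(2\nu)$, then $\Delta_{\bU}>B$ follows from \eqref{gap} term by term. This proves the last assertion.

For general $c_0$, put $\delta_0=c_0/\{9(c_1+1/\nu)^2\}$. If $\delta\le\delta_0$, then $B\le(2+\tfrac23)\nu\sqrt{c_0\delta}\le\sqrt{8c_0\nu^2\delta}<\Delta_{\bU}$, and the same conclusion holds. If $\delta>\delta_0$, then Lemma~\ref{lem:rank} gives $\|\bP_{\hE}-\bP_{\cE}\|_F^2\le2u\le(2u/\delta_0)\,\delta\le C\delta$. \qed

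\begin{thebibliography}{99}

\bibitem[Chen and Lei(2015)]{CL15}
Chen, K. and Lei, J. (2015), `Localized functional principal component analysis', \emph{Journal of the American Statistical Association} \textbf{110}, 1266--1275.

\bibitem[Cook et al.(2010)]{CLC10}
Cook, R. D., Li, B. and Chiaromonte, F. (2010), `Envelope models for parsimonious and efficient multivariate linear regression', \emph{Statistica Sinica} \textbf{20}, 927--1010.

\bibitem[Cook and Zhang(2015)]{CZ15}
Cook, R. D. and Zhang, X. (2015), `Foundations for envelope models and methods', \emph{Journal of the American Statistical Association} \textbf{110}, 599--611.

\bibitem[Jacobson and Kwon(2025)]{JK25}
Jacobson, T. and Kwon, O.-R. (2025), `Envelope-guided regularization for improved prediction in high-dimensional multivariate regression', arXiv:2501.11791.

\bibitem[Jolliffe et al.(2003)]{JTU03}
Jolliffe, I. T., Trendafilov, N. T. and Uddin, M. (2003), `A modified principal component technique based on the LASSO', \emph{Journal of Computational and Graphical Statistics} \textbf{12}, 531--547.

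\bibitem[Liao et al.(2024)]{LKBK24}
Liao, F., Kim, J. L., Barnum, C. and Kyrillidis, A. (2024), `On the error-propagation of inexact Hotelling's deflation for principal component analysis', \emph{International Conference on Machine Learning}. arXiv:2310.04283.

\bibitem[Mackey(2008)]{M08}
Mackey, L. (2008), `Deflation methods for sparse PCA', \emph{Advances in Neural Information Processing Systems} \textbf{21}, 1017--1024.

\bibitem[Vu and Lei(2012)]{VL12}
Vu, V. Q. and Lei, J. (2012), `Minimax rates of estimation for sparse PCA in high dimensions', \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1202.0786.

\bibitem[Witten et al.(2009)]{WTH09}
Witten, D. M., Tibshirani, R. and Hastie, T. (2009), `A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis', \emph{Biostatistics} \textbf{10}, 515--534.

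\bibitem[Yu et al.(2015)]{YWS15}
Yu, Y., Wang, T. and Samworth, R. J. (2015), `A useful variant of the Davis--Kahan theorem for statisticians', \emph{Biometrika} \textbf{102}, 315--323.

\bibitem[Zhang et al.(2022)]{ZDM22}
Zhang, X., Deng, K. and Mai, Q. (2022), `Envelopes and principal component regression', arXiv:2207.05574.

\end{thebibliography}

\end{document}
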